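# Causal Structure Learning from Markov Blankets of Partly Spurious Exogenous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The EEMBI algorithm of Dong and Gao generates $n$ variables by independent component analysis and reads the Markov equivalence class of a causal graph from their Markov blankets with $O(n^3)$ conditional independence computations. Its guarantee needs every generated variable to behave like a true exogenous variable. We remove this requirement and determine the cost of doing so. Suppose that up to $k$ generated variables are arbitrary, that we are not told which, and that in-degrees are at most $d\le n/2$. Then
$$\Theta\big(n^2+nd\min\{k^22^k,\;d\,2^d\}\big)$$
conditional independence tests are necessary and sufficient to learn the equivalence class. In particular, $O(n^2)$ tests suffice in the setting of EEMBI, and a cubic budget tolerates $\log_2n-2\log_2\log_2n+O(1)$ spurious variables and no more. When all generated variables are exact and the distribution is positive, we also recover the directed graph itself without faithfulness.

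## 1 Introduction

The task of causal structure learning is to infer, from a joint distribution, the directed acyclic graph (DAG) that produced it. Conditional independencies determine this graph up to an equivalence class, represented by a completed partially directed acyclic graph (CPDAG). The usual measure of cost is the number of tests. Throughout, $n$ is the number of nodes and $d$ bounds the in-degrees.

Constraint-based methods test only the observed variables. MARVEL (Mokhtarian et al., 2021) uses $O(n^2+nd^22^d)$ tests, against a lower bound of $\Omega(n^2+nd2^d)$. GAS (Franquesa Monés et al., 2026) uses $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the CPDAG, and $2^{\Omega(s)}$ tests are necessary. Correct side information removes the exponential cost. Given a labelled intervention on every node, Hou et al. (2026) use only $O(n^2)$ tests, even with latent and selection variables. Other kinds of imperfect information have also been studied: advice for choosing interventions (Choo et al., 2023) and wrong test answers (Harviainen et al., 2026).

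Functional methods obtain side information from the data by estimating the exogenous variables with independent component analysis (ICA) (Shimizu et al., 2006; Monti et al., 2019; Reizinger et al., 2023). Dong and Gao (2023) observed that the Markov blanket of an exogenous variable consists of its node and that node's parents. Their main result is that EEMBI, which matches generated variables to nodes and intersects blankets, returns the CPDAG with $O(n^3)$ operations. This relies on all $n$ generated variables being right. Section 2.3 shows that ICA does not ensure this.

We keep their blanket idea but allow $k$ generated variables to be arbitrary. These may imitate exogenous variables of a different graph, and merely guessing which they are involves $\binom nk$ cases. Our algorithm, Robust Markov Blankets Intersection (RMBI), never identifies them. It has four phases:

1. Let each generated variable report a node and a parent set.
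2. Search each reported set for separating sets, inside a few windows of size at most $k$.
3. Remove the nodes one at a time, certifying each removal by tests.
4. Convert the resulting DAG to its CPDAG.

RMBI uses $O(n^2+nd(k+1)^22^k)$ tests (Theorem 10), so the exponent depends neither on degrees nor on clique sizes. Theorem 11 shows that the better of RMBI and MARVEL is optimal up to an absolute constant. At $k=n$ it also closes the factor $d$ gap quoted above.

Section 2 gives the background and the model. Section 3 studies the blankets of generated variables, Section 4 presents RMBI, and Section 5 gives the lower bounds. Section 6 concludes, and Appendix A contains the longer proofs.

**Notation:** The node set is $V=\{1,\dots,n\}$, and $1\le d<n$. Node $v$ carries the variable $x_v$, and $x_S=(x_v)_{v\in S}$. We abbreviate $x_a\perp x_b\mid x_S$ to $a\perp b\mid S$. The subgraph of $\mathcal G$ induced on $W$ is $\mathcal G[W]$. We often omit the braces of a singleton.

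## 2 Preliminaries

### 2.1 Bayesian Networks

The *family* of a node $t$ is $Fa_t=Pa_t\cup t$, where $Pa_t$ is its parent set. A *sink* is a node without children. The *closed Markov blanket* $N[v]$ consists of $v$, its parents, its children and the parents of its children. We write $N_W[v]$ for this set in $\mathcal G[W]$.

A distribution is *faithful* to $\mathcal G$ if its conditional independencies are exactly the d-separations of $\mathcal G$. Two DAGs are *equivalent* if they have the same d-separations. We use five standard facts (Pearl, 1988; Verma and Pearl, 1990; Spirtes et al., 2000).

- **(F1)** If $Pa_b\subseteq S$, and $S\cup a$ contains no descendant of $b$, then $S$ d-separates $a\notin S$ from $b$.
- **(F2)** Any set $S\supseteq N[v]\setminus v$ with $v\notin S$ d-separates $v$ from every other node outside $S$. A node $a\ne v$ lies in $N[v]$ exactly when the remaining nodes do not d-separate $a$ from $v$.
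- **(F3)** If $W$ is closed under taking parents, the d-separations within $W$ are those of $\mathcal G[W]$.
- **(F4)** Two DAGs are equivalent exactly when their skeletons and V-structures agree.
- **(F5)** Every DAG has a faithful nonsingular Gaussian distribution.

### 2.2 Structural Causal Model

We assume $x_t=f_t(x_{Pa_t},e_t)$ for a DAG $\mathcal G$ with in-degrees at most $d$. The exogenous variables $e_t$ are independent, the $f_t$ are measurable, and all variables take values in standard Borel spaces. As in Dong and Gao (2023), no parent is redundant: for $v\in Pa_t$, the variable $x_t$ is not almost surely a function of $(x_{Pa_t\setminus v},e_t)$.

**Definition 1.** The model is *positive* if no $x_v$ is almost surely constant and the law of $x_V$ has the same null sets as the product of its marginals.

### 2.3 Independent Component Analysis

Let $z_1,\dots,z_n$ be *generated variables*, defined on the same probability space as $x_V$. They may come from ICA or from any other procedure.

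**Definition 2.** A variable $z$ is *genuine for the node $t$* if

- **(G1)** for every $v\in V$, we have $z\not\perp x_v\mid x_{V\setminus v}$ exactly when $v\in Fa_t$;
- **(G2)** $z\not\perp x_t$, and $z\perp x_v$ for every $v\in Pa_t$.

The generated variables are *$k$-corrupted* if some $n-k$ of them are genuine for distinct nodes.

Fix such a choice of $n-k$ variables. Their nodes are *covered*, and $U$ is the set of the other $k$ nodes. The remaining $k$ generated variables are *spurious*, and nothing is assumed about them. The algorithm knows only the bounds $k$ and $d$.

Dong and Gao equate independence with d-separation in the graph augmented by the edges $e_t\to x_t$. Under that assumption $e_t$ and its invertible transforms satisfy (G1) and (G2), so their setting has $k=0$.

They also argue from the independence of the generated variables that each is a function of a single exogenous variable. Independence does not imply this. If $x_1=e_1$ and $x_2=e_2$ are standard Gaussian, then $(e_1\pm e_2)/\sqrt2$ are independent and neither is genuine. Nonlinear ICA has many further solutions of this kind (Hyvärinen and Pajunen, 1999). Thus $k=0$ is a real restriction.

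A *set test* correctly answers whether $Y\perp Y'\mid S$, for disjoint collections $Y,Y',S$ of observed or generated variables. A *test* is the special case $|Y|=|Y'|=1$.

## 3 Markov Blankets of Generated Variables

We first show that the description of exogenous blankets does not need faithfulness.

**Theorem 3.** In a positive model, for every node $t$ and every $A\subseteq V$,
$$e_t\perp x_A\mid x_{V\setminus A}\iff A\cap Fa_t=\emptyset.$$
Hence $e_t$ is genuine for $t$ whenever $e_t\not\perp x_t$.

*Proof.* See Appendix A.

With exact exogenous variables, this gives both the matching and the whole DAG.

**Theorem 4.** Suppose that the model is positive and that $z_1,\dots,z_n$ is an unknown permutation of $e_1,\dots,e_n$. Then $\mathcal G$ and the permutation can be found with $n^2$ tests, or with $O(nd\log(2n/d))$ set tests. The latter order is optimal.

*Proof.* See Appendix A.

From now on $x_V$ is faithful to $\mathcal G$ and the generated variables are $k$-corrupted. Positivity is not required.

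**Algorithm 1 (Reports).** For each $j=1,\dots,n$:

1. Compute $F_j=\{v: z_j\not\perp x_v\mid x_{V\setminus v}\}$.
2. Discard $j$ unless $|F_j|\le d+1$ and exactly one $t_j\in F_j$ satisfies $z_j\not\perp x_{t_j}$.
3. Put $P_j=F_j\setminus t_j$ and record the *report* $(t_j,P_j)$.
4. Test $t_j\perp a\mid P_j$ for every $a\notin F_j$. If independence holds, mark the pair $\{t_j,a\}$ as *split*.
5. Let $D_j$ consist of $t_j$ and the nodes found dependent in step 4.

We call $t_j$ the *head* of the report and say that the report *lists* the nodes of $P_j$. A report is genuine or spurious according to its variable. Algorithm 1 uses at most $2n^2$ tests.

**Lemma 5.** Every covered node $t$ is the head of a genuine report. In this report $P_j=Pa_t$, and $D_j$ consists of $t$ and its descendants. Split pairs are nonadjacent, and any two nonadjacent covered nodes are split.

*Proof.* (G1) and (G2) give the report. A directed path from $t$ avoids $Pa_t$, so faithfulness and (F1) give $D_j$. Adjacent nodes are never d-separated. Of two nonadjacent covered nodes, one is not a descendant of the other, and the other's report splits them. ∎

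## 4 Robust Markov Blankets Intersection

After Algorithm 1, every undetected nonadjacency involves the unknown set $U$. We first describe a small search for separating sets and then use it to remove nodes.

### 4.1 Windows and Separating Sets

For $F\subseteq V$ with $|F|\le d+1$, the following objects can be computed without further tests.

- $T(F)$ is the set of nodes of $F$ that are split from no node of $F$. For each $b\in F\setminus T(F)$, fix a node $b^*\in F$ split from $b$.
- $L(F)$ is the set of nodes of $T(F)$ listed by at most $2k$ reports with head in $F$.
- $\Pi(F)$ consists of all pairs in $F$ that meet $L(F)$, together with the pairs $\{b,b^*\}$.
- The *windows* of $F$ are the sets of size at most $k$ among $T(F)$ and the sets $T(F)\setminus F_j$ with $t_j\in T(F)$.

**Algorithm 2 (Probe and Explore).**

- $\mathrm{Probe}(F,R)$ tests $a\perp b\mid F\setminus(R\cup\{a,b\})$ for each $\{a,b\}\in\Pi(F)$ disjoint from $R$.
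- $\mathrm{Explore}(F)$ runs $\mathrm{Probe}(F,R)$ for every subset $R$ of every window of $F$.

All answers are stored. They do not change which pairs are called split.

Call a pair $(A,R)$ of disjoint node sets a *cut* if $R\subseteq U$, the nodes of $R$ are pairwise adjacent, and every node of $A$ is a parent of every node of $R$. We allow $R=\emptyset$.

**Lemma 6.** The set $\Pi(F)$ has at most $(3k+2)(d+1)$ pairs, and $F$ has at most $2k+2$ windows. If $F=A\cup R$ for a cut $(A,R)$, then some window contains $R$.

*Proof.* See Appendix A.

### 4.2 Removal of Terminal Nodes

Recursive removal guided by Markov blankets is the strategy of MARVEL, and the next notion is close to the sink condition of Dor and Tarsi (1992). What is new here is the certification of a removal without searching all subsets of a blanket.

**Definition 7.** A node $v$ of a DAG is *terminal* if $v$ and each of its children is adjacent to all other nodes of $N[v]$. A set $W$ is *reachable* if it arises from $V$ by repeatedly deleting a terminal node of the current induced subgraph of $\mathcal G$.

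**Lemma 8.** Reversing the edges out of a terminal node $v$ gives an equivalent DAG in which $v$ is a sink with family $N[v]$. Consequently, $x_W$ is faithful to $\mathcal G[W]$ for every reachable $W$.

*Proof.* The new graph is acyclic because $v$ is a sink. No V-structure $v\to c\leftarrow b$ is lost, since every such $b$ is adjacent to $v$. No V-structure $c\to v\leftarrow b$ is created, since a former child $c$ is adjacent to $b$. Now apply (F4) and (F3). ∎

Say that $v\in W$ is *refuted* if some test made so far has found $a\perp b\mid S$ with $a,b\in N_W[v]$, $S\subseteq V$ and $v\in S\cup\{a,b\}$.

**Theorem 9.** Suppose that Algorithm 1 has been run, followed by $\mathrm{Explore}(P_j)$ for every report. Let $W$ be reachable, and let $v\in W$ be listed by at most $k$ reports with head in $W$. Suppose that $F=N_W[v]$ has at most $d+1$ nodes.

- (a) If $v$ is a sink of $\mathcal G[W]$, it is never refuted.
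- (b) If $v$ is not refuted after $\mathrm{Probe}(F,\emptyset)$, then $F$ is a family in every DAG equivalent to $\mathcal G[W]$.
- (c) If $v$ is not refuted after $\mathrm{Explore}(F)$, then $v$ is terminal in $\mathcal G[W]$.

*Proof.* See Appendix A.

Part (a) guarantees progress, part (b) limits the number of explorations, and part (c) makes each removal safe.

**Algorithm 3 (RMBI).**

1. Run Algorithm 1, then $\mathrm{Explore}(P_j)$ for every report. Put $W=V$.
2. If $|W|\le k$, put $B=W$. Otherwise take the $k+1$ reports with head in $W$ having the smallest $|D_j|$, or all of them if there are fewer. Let $B$ be the union of their sets $D_j\cap W$ of size at most $k+1$.
3. Examine the nodes $v\in B$ until one is selected.
   - (i) Skip $v$ if more than $k$ reports with head in $W$ list it.
   - (ii) Find $F=N_W[v]$ by testing $v\perp a\mid W\setminus\{v,a\}$. Omit every $a$ found outside the blanket of $v$ in an earlier round. Skip $v$ as soon as $d+1$ answers are "dependent".
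   - (iii) Run $\mathrm{Probe}(F,\emptyset)$. Skip $v$ if it is refuted.
   - (iv) Run $\mathrm{Explore}(F)$ unless this was done before. Skip $v$ if it is refuted, and otherwise select it.
4. Give the selected node $v$ the parents $F\setminus v$ in $\widehat{\mathcal G}$, and delete it from $W$. If $W\neq\emptyset$, return to step 2.
5. Output the CPDAG of $\widehat{\mathcal G}$.

**Theorem 10.** If $x_V$ is faithful to $\mathcal G$ and the generated variables are $k$-corrupted, then RMBI returns the CPDAG of $\mathcal G$ using at most
$$3n^2+15\,n(d+1)(k+1)^22^k$$
tests.

*Proof.* See Appendix A.

Apart from the tests, the running time is $2^kn^{O(1)}$. If no degree bound is known, we take $d=n-1$.

## 5 Optimality

We now allow adaptive randomized algorithms that output the CPDAG with probability at least $2/3$ on every faithful, $k$-corrupted instance with in-degrees at most $d$.

**Theorem 11.** In the worst case, every such algorithm needs

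- (a) $\Omega(n^2)$ tests, for every $k\ge0$;
- (b) $\Omega\big((n-d)\,d\min\{k^22^k,d2^d\}\big)$ tests if $k,d\ge100$.

Both bounds hold when the genuine variables are exact exogenous variables. Part (b) holds for linear Gaussian models, even if set tests are allowed.

*Proof.* See Appendix A.

Hiding one missing edge in a clique is a known device (Mokhtarian et al., 2021; Zhang et al., 2024). Our proof adds two things. The generated variables are arranged along a branching forest, which gains a factor $k$ over a single hidden clique. An algebraic argument then shows that any one test, even one involving generated variables, excludes at most three alternatives.

Combining the bounds gives the main result.

**Corollary 12.** For $1\le d\le n/2$ and $0\le k\le n$, the optimal worst-case number of tests is
$$\Theta\big(n^2+nd\min\{k^22^k,\;d2^d\}\big),$$
with absolute constants. Without a degree bound it is $\Theta(n^2(k+1)^22^k)$ for $k\le n/4$. Thus $O(n^3)$ tests suffice for all DAGs exactly when $k\le\log_2n-2\log_2\log_2n+O(1)$.

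*Proof.* For the upper bound, run either RMBI or MARVEL. The latter returns the CPDAG of a faithful distribution with $O(n^2+nd^22^d)$ tests. The lower bound is Theorem 11, since the second term is $O(n^2)$ when $\min\{k,d\}<100$. Without a degree bound, use $d=n-1$ for the upper bound and $d=\lfloor n/2\rfloor$ for the lower bound. The last claim follows by solving $k^22^k=O(n)$, as the optimum is nondecreasing in $k$. ∎

## 6 Conclusion

Markov blankets of generated variables remain useful when some unidentified variables are wrong. The exponential cost of constraint-based learning is then governed by the number of wrong variables, and Corollary 12 gives this cost up to a constant. With no wrong variables, the cubic bound of EEMBI becomes quadratic.

These are population results under causal sufficiency. They assume correct test answers and a known bound $k$, and some conditioning sets are large. The lower bounds concern yes-or-no tests, and do not cover algorithms that use numerical values of mutual information.

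## Appendix A. Proofs

### Proof of Theorem 3

Put $P=Pa_t$ and $F=Fa_t$, and let $\mu$ be the product of the marginals of $x_V$. The Markov property of the augmented graph gives $e_t\perp x_{V\setminus F}\mid x_F$. By weak union, this proves the implication from right to left.

For the converse, weak union shows that it is enough to rule out $e_t\perp x_v\mid x_{V\setminus v}$ for $v\in F$. Suppose this independence holds. The conditional law of $e_t$ given $x_V$ is then almost surely a function of $x_F$, and also a function of $x_{V\setminus v}$. By positivity, the two functions agree $\mu$-almost everywhere. Fixing $x_{V\setminus F}$ by Fubini's theorem shows that the conditional law is a function $\kappa(x_{F\setminus v})$.

**Case 1: $v=t$.** Then $\kappa(x_P)$ is also the conditional law of $e_t$ given $x_P$, which is its marginal law. So $e_t$ is independent of $x_V$. By Fubini's theorem there is a value $e_0$ with $x_t=f_t(x_P,e_0)$ almost surely, and hence $\mu$-almost everywhere. Under $\mu$ the two sides are independent. Thus $x_t$ is constant, a contradiction.

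**Case 2: $v\in P$.** Write $w=x_{P\setminus v}$. Let $E$ be the set of triples $(y,\omega,\xi)$ such that $f_t(y,\omega,e)=\xi$ for $\kappa(\omega,\xi)$-almost every $e$. We have $(x_v,w,x_t)\in E$ almost surely, so $E$ has full product measure.

Let $y'$ be a copy of $x_v$ independent of all other variables. By positivity, $(y',w,x_t)\in E$ almost surely. The conditional law of $e_t$ given this triple is $\kappa(w,x_t)$. Therefore $x_t=f_t(y',w,e_t)$ almost surely. Fixing a suitable value of $y'$ shows that $v$ is a redundant parent, a contradiction.

Finally, $e_t$ is independent of $x_P$, which gives the last claim. ∎

### Proof of Theorem 4

By Theorem 3, one set test decides whether a given set meets the family belonging to $z_j$. Testing singletons finds all families with $n^2$ tests.

Alternatively, use the bisection method of group testing. Place $V$ at the leaves of a balanced binary tree, and test the two halves of every set that meets the family. At depth $i$, at most $\min\{2^i,d+1\}$ sets meet it. This costs $O(d\log(2n/d))$ set tests per variable.

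The matching uses triangularity, as in Shimizu et al. (2006). Repeatedly choose an unmatched family containing exactly one unmatched node, and match the two. Inductively, every unmatched family contains its own unmatched node, so the step is correct. The family of the topologically first unmatched node always qualifies.

For the lower bound, let each of $\lfloor n/2\rfloor$ nodes choose at most $d$ parents among the other $\lceil n/2\rceil$ nodes. This gives $2^{\Omega(nd\log(2n/d))}$ DAGs, each with a positive Gaussian model. For fixed random bits, $q$ answers allow at most $2^q$ outputs. Hence $q=\Omega(nd\log(2n/d))$. ∎

### Proof of Lemma 6

Write $T=T(F)$. By Lemma 5, the covered nodes of $T$ form a clique. Order them topologically.

Each of them is listed by the genuine reports of all later ones, so only the last $2k+1$ can lie in $L(F)$. Adding the uncovered nodes gives $|L(F)|\le3k+1$, and the bound on $\Pi(F)$ follows.

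For a genuine report with head in $T$, the set $T\setminus F_j$ contains all later covered nodes of $T$. So at most $k+1$ genuine reports give windows. The spurious reports and $T$ itself give at most $k+1$ more.

Let $(A,R)$ be a cut with union $F$. Each node of $R$ is adjacent to all other nodes of $F$, so $R\subseteq T$. If $T\subseteq U$, then $T$ is a window. Otherwise let $g$ be the last covered node of $T$. Then $T\setminus Fa_g\subseteq U$, so this set is a window. It contains $R$, because $g\in A$ is a parent of every node of $R$. ∎

### Proof of Theorem 9

We begin with a graphical lemma. Fix a DAG, a topological order and a node $v$, and put $F=N[v]$. Call $c\in F$ *full* if $Fa_c=\{u\in F:u\le c\}$. Let $R$ be the longest final segment of $F$ consisting of full nodes, and put $A=F\setminus R$.

**Lemma 13.** If $R\ne\emptyset$, then $F$ is a family. If $v\in R$, then $v$ is terminal. If $v\in A$, then the last node $b$ of $A$ satisfies one of the following.

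- ($\alpha$) $b\neq v$, and $A\setminus\{v,b\}$ d-separates $v$ and $b$.
- ($\beta$) Some node of $A\setminus b$ is nonadjacent to $b$. For every such node $a$, the set $A\setminus\{a,b\}$ d-separates $a$ and $b$.

*Proof.* If the last node of $F$ is full, its family is $F$. Every node of $R$ is adjacent to all other nodes of $F$. If $v\in R$, its children also lie in $R$, so $v$ is terminal.

Let $v\in A$. Suppose that $b$ is $v$ or a child of $v$. Then $Fa_b\subseteq A$, and the inclusion is proper because $b$ is not full. Fact (F1) gives ($\beta$).

Otherwise $b$ comes after $v$ and is not adjacent to it. In the subgraph induced on $\{u:u\le b\}$, the node $b$ is a sink. The closed blanket of $v$ there is therefore contained in $A\setminus b$. Facts (F2) and (F3) give ($\alpha$). ∎

We now prove the theorem.

**Part (a).** Let $v$ be a sink of $\mathcal G[W]$, and let $a,b\in F$. If $v\in\{a,b\}$, the pair is adjacent. Otherwise $a\to v\leftarrow b$ is active given any set containing $v$. So no test refutes $v$.

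For the other parts, apply Lemma 13 to $\mathcal G[W]$, with a topological order inherited from $\mathcal G$.

**Claim.** Suppose that $v\in A$, that $(A,R')$ is a cut, and that $F'=A\cup R'$ has at most $d+1$ nodes. Then $v$ is refuted once $\mathrm{Probe}(F',R')$ has been run. Here $R'$ need not lie in $W$.

To prove the claim, note that every split pair in $F'$ lies in $A$, because the nodes of $R'$ are adjacent to all other nodes of $F'$. If $v\notin T(F')$, then Algorithm 1 has already refuted $v$. So assume $v\in T(F')$. Since $v\in A\subseteq F$, it suffices to find a pair of $\Pi(F')$ inside $A$ that is independent given the rest of $A$.

- In case ($\alpha$), at most $k$ reports with head in $A\subseteq W$ list $v$. Reports with head in $R'$ are spurious, so there are at most $k$ of them. Thus $v\in L(F')$, and $\{v,b\}$ works.
- In case ($\beta$) with $b\notin T(F')$, the pair $\{b,b^*\}$ works.
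- In case ($\beta$) with $b\in T(F')$, every covered node of $F'$ lies in $A$, and none is a child of $b$. Among the reports with head in $F'$, only spurious ones list $b$. Hence $b\in L(F')$, and any pair from ($\beta$) works.

This proves the claim.

**Part (b).** If $R=\emptyset$, the claim with the cut $(F,\emptyset)$ shows that $v$ is refuted. So $R\neq\emptyset$, and $F$ is a family of $\mathcal G[W]$. No pair in a family is d-separated by the rest of that family.

Now take any DAG equivalent to $\mathcal G[W]$. By (F2), the closed blanket of $v$ in it is still $F$. If its final segment of full nodes were empty, Lemma 13 would give a pair d-separated by the rest of $F$. So that segment is nonempty, and $F$ is a family there too.

**Part (c).** Suppose that $v$ is not terminal. Then $v\in A$, and Lemma 13 gives nonadjacent nodes $a,b\in A$ with
$$a\perp b\mid A\setminus\{a,b\}.\tag{1}$$
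If $R\subseteq U$, then $(A,R)$ is a cut. By Lemma 6 and the claim, $v$ is refuted after $\mathrm{Explore}(F)$.

Otherwise, the first covered node of $R$ shows that the following statement holds for $W'=W$.

> $(*)$ Some covered node $g\in W'$ has parent set $A\cup R'$ in $\mathcal G[W']$, where $(A,R')$ is a cut.

We restore the deleted nodes in reverse order and show that $(*)$ persists. Let $u$ be the next restored node, so that $u$ is terminal in $\mathcal G[W'\cup u]$. If $u$ is not a parent of $g$, nothing changes.

Suppose that $u\to g$. Then $A\cup R'$ lies in the blanket of $u$, so $u$ is adjacent to all of it. Neither $a$ nor $b$ is a child of $u$, because a child would be adjacent to the other one. Thus $a\to u\leftarrow b$. A child of $u$ in $A$ would activate this path, contrary to (1). Hence every node of $A$ is a parent of $u$.

If $u\in U$, then $(A,R'\cup u)$ is a cut, and $(*)$ holds with the same $g$. Suppose instead that $u$ is covered. Every parent of $u$ in $W'$ is adjacent to the child $g$, and by acyclicity is a parent of $g$. So the parent set of $u$ in $\mathcal G[W'\cup u]$ is $A\cup R''$ with $R''\subseteq R'$. Then $(*)$ holds with $u$ in place of $g$.

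At $W'=V$, statement $(*)$ gives a genuine report with $P_j=A\cup R'$. By Lemma 6, $\mathrm{Explore}(P_j)$ has already run $\mathrm{Probe}(P_j,R')$. The claim shows that $v$ is refuted. ∎

### Proof of Theorem 10

**Correctness.** Assume inductively that $W$ is reachable. Blankets in induced subgraphs can only shrink as $W$ shrinks. So step 3(ii) is correct by Lemma 8 and (F2).

We show that $B$ contains a sink of $\mathcal G[W]$. This is clear if $|W|\le k$. Otherwise $W$ has a covered node. Among the reports with head in $W$, sorted by $|D_j|$, the first genuine one is within the first $k+1$. Its head has no covered proper descendant in $W$, since such a node would have a smaller descendant set. Thus $|D_j\cap W|\le k+1$, and $D_j\cap W\subseteq B$. This nonempty set is closed under children in $\mathcal G[W]$, so it contains a sink.

Among the reports with head in $W$, only spurious ones list this sink. It has at most $d$ other nodes in its blanket, and it is never refuted. Hence some node is selected. By Theorem 9(c) the selected node is terminal, so the next set $W$ is reachable.

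Now argue backwards over the rounds. If $\widehat{\mathcal G}[W\setminus v]$ and $\mathcal G[W\setminus v]$ are equivalent, then by (F4) they remain so after we attach to each a sink $v$ with family $N_W[v]$. By Lemma 8, $\widehat{\mathcal G}[W]$ is equivalent to $\mathcal G[W]$. This holds in every round, including $W=V$.

**Number of tests.** Algorithm 1 uses at most $2n^2$ tests. Step 3(ii) receives at most $n^2$ answers "independent" over the whole run.

There are $n$ rounds, each with $|B|\le(k+1)^2$. For one examined node, the answers "dependent" in step 3(ii) and the tests of step 3(iii) number at most $3(k+1)(d+1)$.

By Theorem 9(b), a set explored in step 3(iv) is a family of $\widehat{\mathcal G}[W]$. It is then a family of $\widehat{\mathcal G}$, because $W$ is closed under parents in $\widehat{\mathcal G}$. So step 3(iv) explores at most $n$ sets, and step 1 explores at most $n$ more. By Lemma 6, each exploration uses at most $6(k+1)^22^k(d+1)$ tests.

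The total is at most
$$3n^2+3n(d+1)(k+1)^3+12n(d+1)(k+1)^22^k,$$
and $k+1\le2^k$ finishes the proof. ∎

### Proof of Theorem 11

In both parts we construct a base instance and $N$ alternatives whose CPDAGs differ from that of the base. We show that each test answers differently from the base on at most $c$ alternatives.

This forces $q\ge N/(3c)$ tests. Indeed, run the algorithm with the same random bits on the base and on one alternative. The outputs differ with probability at least $1/3$. So with that probability, the run on the base asks a test that distinguishes this alternative. Summing over the alternatives gives $cq\ge N/3$.

**Part (a).** Let the $e_i$ be standard Gaussian, and put $z_i=e_i$. In the base, $x_i=e_i$ for all $i$. For each pair $a<b$, an alternative changes one equation to $x_b=e_b+\operatorname{sign}(x_a)$. These models are faithful and positive, and every $z_i$ is genuine by Theorem 3.

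Consider a test between a variable with index $i$ and one with index $j$. If $i\ne j$ and $\{i,j\}\neq\{a,b\}$, the two variables lie in different independent blocks, so both instances answer "independent".

If $i=j$, both answer "dependent". In the alternative with $i=a$, this is because the other variables reveal at most the sign of $x_a=z_a$. With $i=b$, the conditional covariance is $1$. The remaining cases are immediate. Thus $c=1$ and $N=\binom n2$.

**Part (b).** If $k>d$, replacing $k$ by $d$ restricts the instances and leaves the bound unchanged. So assume $100\le k\le d$.

*Step 1: a forest.* Put
$$h=\min\{d-k+1,\lceil\log_2k\rceil\},\qquad m=k-1+h\le d,\qquad w=\lfloor(k-1)/4\rfloor.$$
For $0\le\ell<w$, define the *chain*
$$C_\ell=\big\{\big(i,\lfloor\ell/2^{\lfloor i/2\rfloor}\rfloor\big):0\le i<h\big\},$$
and call $i$ the level. Two chains that meet at one level agree at all higher levels. Their union has at most $4w+h\le m$ elements, so we regard the chains as subsets of a set $M$ of size $m$.

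We use the second moment method, as in percolation on trees (Lyons, 1992). Let $Y$ count the chains contained in a uniformly random set $Q\subseteq M$. Then $\lambda=\mathbb EY=w2^{-h}\ge1/10$.

For a fixed chain, at most $2^{\lfloor i/2\rfloor}$ chains have lowest common level $i$ with it. In that case the union of the two chains has size $h+i$. Hence
$$\mathbb EY^2\le\lambda\sum_{i\ge0}2^{\lfloor i/2\rfloor-i}+\lambda^2=3\lambda+\lambda^2,$$
and $\Pr(Y>0)\ge\lambda/(3+\lambda)\ge1/31$.

Call $Q$ *good* if it contains a chain and $|Q|\ge m/3$. Hoeffding's inequality gives $\Pr(|Q|<m/3)\le e^{-m/18}\le1/62$. So there are at least $2^m/62$ good sets.

*Step 2: the base instance.* Let $K=J\sqcup M$ be a set of $d$ nodes, with a fixed order on $J$. Call the other $n-d$ nodes *leaves*. Let $x_K\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. For each leaf $v$, put
$$x_v=\beta_v^\top x_K+\varepsilon_v,\qquad z_v=\varepsilon_v,$$
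with independent noises $\varepsilon_v\sim\mathcal N(0,s_v)$, $s_v>0$.

For $t\in K$, let $z_t$ be the least squares residual of $x_t$ on the following nodes:

- its predecessors in $J$, if $t\in J$;
- $J$ and the higher levels of its chain, if $t$ lies on a chain;
- $J$, otherwise.

Write $\theta=(\Sigma,\beta,s)$. Every minor of the covariance matrix of the $2n$ variables is a polynomial in $(\beta,s)$ over the field $\mathbb R(\Sigma)$. It is affine in each $s_v$, because $s_v$ enters the matrix through a term of rank one.

Choose $\theta_0$ at which every minor that is not identically zero is nonzero. Let $\mathcal G_0$ be complete on $K$, in an order that starts with $J$ and then $C_0$ by decreasing level. Give every leaf the parent set $K$. Our parameters describe all centred nonsingular Gaussian laws Markov to $\mathcal G_0$, so $\theta_0$ is faithful by (F5).

The generated variables of $J$, $C_0$ and the leaves are exact exogenous variables. They are genuine by Theorem 3. Only $k-1$ variables remain, so the instance is $k$-corrupted.

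*Step 3: the alternatives.* Choose a leaf $v$, a good set $Q$ with a chain $C\subseteq Q$, a node $b\in Q\setminus C$, and a node $a\in(J\cup Q)\setminus b$. Put
$$S=(J\cup Q)\setminus\{a,b\},\qquad\tau=(v,\{a,b\},S),$$
and keep one choice for each resulting $\tau$. There are at least $k/6$ choices of $b$ and $d/4$ choices of $a$. Therefore
$$N\ge(n-d)\cdot\frac{2^m}{62}\cdot\frac{kd}{48}.$$
If $h=\lceil\log_2k\rceil$, then $k2^m\ge k^22^{k-1}$. Otherwise $m=d\le2k$, and $k2^m\ge d2^{d-1}$. So $N$ has the required order.

Define $\mathcal G_\tau$ on $K\cup v$ as the complete DAG in the order
$$J,\quad C\text{ by decreasing level},\quad Q\setminus(C\cup b),\quad v,\quad b,\quad M\setminus Q,$$
with the edge $a\to b$ deleted. The other leaves keep the parent set $K$. The only d-separation of two nodes within $K\cup v$ is that of $a$ and $b$ by $S\cup v$.

Let $\Gamma=\operatorname{Cov}(x_K\mid x_S)$. When $\Gamma_{ab}\neq0$, the independence $a\perp b\mid S\cup v$ is equivalent to
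$$s_v=\varphi_\tau:=\frac{(\Gamma\beta_v)_a(\Gamma\beta_v)_b}{\Gamma_{ab}}-\beta_v^\top\Gamma\beta_v.\tag{2}$$

By (F5) there is a centred Gaussian law faithful to $\mathcal G_\tau$. It is Markov to $\mathcal G_0$, has $\Gamma_{ab}\ne0$, and satisfies (2). In particular, $\varphi_\tau$ is a nonzero quadratic form in $\beta_v$.

Nearby solutions of (2) are Markov to $\mathcal G_\tau$, and remain faithful by continuity. Choose $\theta_\tau$ among them so that a minor vanishes at $\theta_\tau$ only if it vanishes identically under the substitution (2). This is possible because there are finitely many minors. By faithfulness, different alternatives with the same leaf have different forms $\varphi_\tau$.

At $\theta_\tau$, the generated variables of $J$, $C$ and the leaves other than $v$ are exact exogenous variables, and hence genuine. Exactly $k$ variables remain, so this instance is $k$-corrupted.

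*Step 4: one set test distinguishes at most three alternatives.* Fix a set test. Let $Z$ be a subcollection of its conditioning variables that is a basis of their span at $\theta_0$. Gram determinants that vanish at $\theta_0$ vanish identically. So $Z$ remains a basis wherever it remains linearly independent.

If the base answer is "independent", put $f=\det\operatorname{Cov}(Z,Z)$. The minors giving the tested conditional covariances vanish identically, so the answer is the same wherever $f\neq0$.

If the base answer is "dependent", choose tested variables $y,y'$ with nonzero conditional covariance at $\theta_0$, and put
$$f=\det\operatorname{Cov}\big((y,Z),(y',Z)\big).$$
Again the answer is the same wherever $f\neq0$.

In both cases $f$ is a nonzero minor, and the test can distinguish $\tau$ only if $s_v-\varphi_\tau$ divides $f$. Since $f$ is affine in $s_v$, this happens for at most one alternative per leaf. Call such a leaf *active*.

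At most two leaves have a variable among $y,y'$. Let $v$ be any other active leaf.

- If $x_v,z_v\notin Z$, then $f$ does not involve $s_v$, which is impossible.
- If $z_v\in Z$, subtract its row and column from those of $x_v$, if these are present. This shows that $f$ is $s_v$ times a factor free of $s_v$. That is also impossible, since $\varphi_\tau\ne0$.

So $x_v\in Z$ and $z_v\notin Z$. Suppose that there are two such leaves $v,v'$, with alternatives $\tau,\tau'$. Then
$$f=(s_v-\varphi_\tau)(s_{v'}-\varphi_{\tau'})\,g,$$
where $g\neq0$ is free of $s_v$ and $s_{v'}$. The vector $\beta_v$ enters one row and one column of the determinant, so $f$ has degree at most two in $\beta_v$. The same holds for $\beta_{v'}$. Hence $g$ is free of both vectors.

Substitute $s_v=s_{v'}=0$ and $\beta_{v'}=\beta_v$ in this polynomial identity. The determinant has two equal rows and vanishes. The right side is a product of three nonzero polynomials, a contradiction.

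There are therefore at most three active leaves. So $c=3$, which proves (b). ∎
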